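# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR PORTFOLIOS OF MINIMUM DEVIATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar, Uryasev and Zabarankin characterized the portfolios that minimize a finite, continuous deviation measure under finitely many linear constraints, in terms of risk identifiers and multipliers. A short, self-contained proof of their theorem is given. Each inequality constraint is either deleted or turned into an equation, and the case of equations is settled by one nearest-point projection in Hilbert space. Subdifferential calculus, the Hahn–Banach theorem, Farkas' lemma and linear programming duality are not invoked. The sufficiency of the conditions is obtained also for deviation measures that take infinite values. For finite, continuous measures, the duality theorem follows at once, and so do the CAPM-like relations for master funds when every nonzero combination of the risky instruments has a nonconstant return.

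**Keywords:** *deviation measures, portfolio analysis, optimality conditions, risk identifiers, duality, master funds, CAPM-like relations.*

## 1 Introduction

An investor who is more concerned with shortfalls than with windfalls may wish to replace standard deviation by an asymmetric measure of uncertainty. The deviation measures of Rockafellar, Uryasev and Zabarankin [7] allow this, and much of classical portfolio theory survives the replacement [8]. Differentiability is lost, however, so optimal portfolios can no longer be recognized from gradients. The main theorem of [9], Theorem 2 there, shows how to recognize them from risk identifiers instead. The duality theorem and the CAPM-like relations of that paper are derived from it.

The difficult half of the theorem is the necessity of the conditions. The proof in [9] identifies risk identifiers with subgradients, quotes from [6] the subgradient condition for a constrained minimum in an infinite-dimensional space, and then applies the multiplier theorem of linear programming. Related conditions were obtained by convex analysis in Ruszczyński and Shapiro [10] and by conjugate duality in Boţ, Lorenz and Wanka [2]. The first two steps of [9] could be replaced by an appeal to the Mazur–Orlicz theorem [5, 11], but linear programming duality would still be needed afterward. In the original proof and in this variant, two substantial existence theorems are imported, one to linearize the problem and one to supply the multipliers.

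Here we prove the theorem without importing either. We leave the optimal portfolio aside and show that every nonnegative lower bound on the deviation has a dual certificate. That statement is its own induction hypothesis, because an inequality constraint can always be either deleted or turned into an equation. Even the feasibility of the resulting system need not be checked. When only equations remain, a single projection produces the certificate. The only outside facts used are the existence of nearest points in closed convex subsets of a Hilbert space, and the fact that a vector orthogonal to the null space of a matrix lies in its row space.

The ingredients have predecessors. The induction adapts the dichotomy in Bartl's proof of Farkas' lemma [1] (see also [4]), where an inequality is either superfluous or has a violating vector that permits a reduction to its kernel. Conforti, Di Summa and Zambelli [3] likewise reduce Farkas' lemma to a system of equations; see the account in [12, Section 10]. Homogenization is a standard device, and projection onto a cone is the usual Hilbert space substitute for the Hahn–Banach theorem. Our contribution is to run the induction on the nonsmooth problem itself, so that no separate linearized problem has to be set up or solved.

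Section 2 contains the proof, together with the duality theorem. Section 3 derives the characterization of master funds. The rest of this section fixes the notation.

Random variables are elements of $\mathcal L^2=\mathcal L^2(\Omega,\mathcal M,P)$, with inner product $E[XY]$. A *deviation measure* is a functional $\mathcal D:\mathcal L^2\to[0,\infty]$ such that

(D1) $\mathcal D(X+C)=\mathcal D(X)$ for constants $C$,

(D2) $\mathcal D(0)=0$ and $\mathcal D(tX)=t\mathcal D(X)$ for $t>0$,

(D3) $\mathcal D(X+X')\le \mathcal D(X)+\mathcal D(X')$,

(D4) $\mathcal D(X)=0$ exactly when $X$ is constant.

**Definition 1** (risk envelope and risk identifiers). *The risk envelope of $\mathcal D$ and the set of risk identifiers for $X$ are*

$$\mathcal Q=\big\{Q\in\mathcal L^2 \,\big|\, E[(1-Q)Z]\le\mathcal D(Z)\text{ for all }Z\big\},\qquad \mathcal Q(X)=\big\{Q\in\mathcal Q\,\big|\,E[(1-Q)X]=\mathcal D(X)\big\}.$$

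These are formula (1.2) and the last expression in formula (1.4) of [9]. Taking $Z=\pm1$ shows that $EQ=1$ for $Q\in\mathcal Q$. Hence

$$E[(EX-X)Q]=E[(1-Q)X]\quad\text{for all }Q\in\mathcal Q,\ X\in\mathcal L^2. \tag{1.1}$$

No representation of $\mathcal D$ in terms of $\mathcal Q$ will be assumed.

## 2 Certificates of Minimum Deviation

Fix rates of return $r_1,\dots,r_n\in\mathcal L^2$, and for $x\in\mathbb R^n$ put $X_x=x_1r_1+\cdots+x_nr_n$. Given vectors $a_k=(a_{k1},\dots,a_{kn})$ and numbers $b_k$, let $S$ be the set of $x$ satisfying

$$a_k\cdot x\ge b_k\ \ (1\le k\le s),\qquad a_k\cdot x=b_k\ \ (s<k\le m). \tag{2.1}$$

The problem is

$$(\mathcal P)\qquad\text{minimize }\mathcal D(X_x)\text{ over }x\in S.$$

It is convenient to work with $Y=1-Q$ in place of $Q$.

**Definition 2** (certificates). *A pair $(Y,\lambda)\in\mathcal L^2\times\mathbb R^m$ is a certificate if*

$$E[YZ]\le\mathcal D(Z)\quad\text{for all }Z\in\mathcal L^2, \tag{2.2}$$

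$$E[Yr_i]=\sum\nolimits_{k=1}^m\lambda_ka_{ki}\quad\text{for }i=1,\dots,n, \tag{2.3}$$

*and $\lambda_1,\dots,\lambda_s\ge0$. Its value is $\lambda\cdot b$.*

Equation (2.3) alone yields, for every $x\in\mathbb R^n$, the identity

$$\mathcal D(X_x)-\lambda\cdot b=\big(\mathcal D(X_x)-E[YX_x]\big)+\sum\nolimits_{k=1}^m\lambda_k(a_k\cdot x-b_k). \tag{2.4}$$

For a certificate and a point $x\in S$, every term on the right is nonnegative. The value of a certificate is therefore a lower bound in $(\mathcal P)$. All the work lies in the converse.

**Proposition 1** (certification of lower bounds). *Let $\mathcal D$ be finite and continuous, and let $v\in[0,\infty)$ satisfy $\mathcal D(X_x)\ge v$ for all $x\in S$, where $S$ may be empty. Then there is a certificate of value $v$.*

**Proof.** We use induction on the number $s$ of inequalities, for all systems (2.1) at once.

*Equations only.* Let $s=0$, and let $V$ be the subspace of pairs $(x,t)\in\mathbb R^n\times\mathbb R$ with $a_k\cdot x=tb_k$ for all $k$. Then

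$$tv\le\mathcal D(X_x)\quad\text{for }(x,t)\in V.$$

For $t>0$ this holds because $x/t\in S$, and for $t\le0$ because $tv\le0$. In $\mathcal L^2\times\mathbb R$, let $K$ be the closure of the set

$$\big\{(Z-X_x,\ c-tv)\ \big|\ Z\in\mathcal L^2,\ c\ge\mathcal D(Z),\ (x,t)\in V\big\},$$

which is a convex cone by D2 and D3. By D3, each point $(W,w)$ of this set satisfies

$$w\ge\mathcal D(Z)-\mathcal D(X_x)\ge-\mathcal D(-W).$$

By continuity $w\ge-\mathcal D(-W)$ throughout $K$, so $p=(0,-1)$ is not in $K$.

Let $q$ be the point of $K$ nearest to $p$, and put $u=p-q\ne0$. For $y\in K$ and $0<\theta<1$, the points $q+\theta y$ and $(1\pm\theta)q$ lie in $K$. Letting $\theta\downarrow0$ in the minimality of $q$ gives $\langle u,y\rangle\le0$ and $\langle u,q\rangle=0$. Thus $\langle u,p\rangle=\|u\|^2>0$, so $u$ is a positive multiple of a vector $(Y,-1)$, and

$$E[YW]\le w\quad\text{for all }(W,w)\in K.$$

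Applied to the points $(Z,\mathcal D(Z))$, this is (2.2). Applied to the points $\pm(X_x,tv)$, it gives $E[YX_x]=tv$ on $V$. So the vector $(E[Yr_1],\dots,E[Yr_n],-v)$ is orthogonal to $V$, and it therefore equals $\sum_k\lambda_k(a_k,-b_k)$ for some $\lambda\in\mathbb R^m$. This is (2.3) together with $\lambda\cdot b=v$.

*One more inequality.* Let $s\ge1$. If $v$ remains a lower bound when constraint $s$ is deleted, take a certificate of value $v$ for the smaller system and set $\lambda_s=0$.

Otherwise some $z$ satisfies all the other constraints and has $\mathcal D(X_z)<v$. Since $z\notin S$, we have $a_s\cdot z<b_s$. Turn constraint $s$ into an equation. This can only shrink $S$, so the induction hypothesis gives a pair $(Y,\lambda)$ with all the required properties except possibly $\lambda_s\ge0$. In (2.4) at $x=z$, every term on the right other than the one with $k=s$ is nonnegative. Hence

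$$0>\mathcal D(X_z)-v\ge\lambda_s(a_s\cdot z-b_s),$$

and so $\lambda_s>0$. □

Farkas' lemma has been proved along the way: it is the case where $S$ is empty, every $r_i$ is $0$, and $v=1$. The main theorem of [9] now follows by reading (2.4) at the portfolio in question.

**Theorem 1** (optimality conditions; Theorem 2 of [9]). *Let $\mathcal D$ be a deviation measure, let $x^*\in S$, and put $X^*=X_{x^*}$. Suppose there are $Q^*\in\mathcal Q(X^*)$ and $\lambda\in\mathbb R^m$ with*

$$E[(Er_i-r_i)Q^*]=\sum\nolimits_{k=1}^m\lambda_ka_{ki}\quad\text{for }i=1,\dots,n, \tag{2.5}$$

$$\lambda_k\ge0\ \text{ and }\ \lambda_k(a_k\cdot x^*-b_k)=0\quad\text{for }k=1,\dots,s. \tag{2.6}$$

*Then $x^*$ solves $(\mathcal P)$, and $\mathcal D(X^*)=\lambda\cdot b$. Conversely, if $\mathcal D$ is finite and continuous and $x^*$ solves $(\mathcal P)$, then such $Q^*$ and $\lambda$ exist.*

**Proof.** Put $Y=1-Q^*$. By Definition 1 and (1.1), the conditions on $(Q^*,\lambda)$ say exactly that $(Y,\lambda)$ is a certificate for which every term on the right of (2.4) vanishes at $x^*$. Those terms are nonnegative, so the conditions say exactly that

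$$(Y,\lambda)\text{ is a certificate of value }\mathcal D(X^*). \tag{2.7}$$

If (2.7) holds, then $\mathcal D(X^*)$ is a lower bound in $(\mathcal P)$, and $x^*$ is optimal. Conversely, if $\mathcal D$ is finite and continuous and $x^*$ is optimal, Proposition 1 with $v=\mathcal D(X^*)$ gives (2.7). □

The dual problem of [9] is

$$(\mathcal P^d)\qquad\text{maximize }\lambda\cdot b\text{ over }Q\in\mathcal Q\text{ and }\lambda\in\mathbb R^m\text{ with }\lambda_1,\dots,\lambda_s\ge0,\text{ subject to (2.5) for }Q.$$

In other words, it asks for a certificate of greatest value.

**Theorem 2** (duality; cf. Theorem 3 of [9]). *Let $\mathcal D$ be finite and continuous, and let $S\ne\emptyset$. Then the maximum in $(\mathcal P^d)$ is attained and equals the infimum in $(\mathcal P)$. If $x^*$ solves $(\mathcal P)$, the solutions of $(\mathcal P^d)$ are precisely the pairs $(Q^*,\lambda)$ that satisfy the conditions of Theorem 1 at $x^*$.*

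**Proof.** By (2.4) no certificate has value above the infimum, and by Proposition 1 some certificate has that value. The last assertion is the equivalence of those conditions with (2.7). □

Continuity was used only to keep $p$ outside $K$. For necessity, the assumption that $\mathcal D$ is finite and continuous cannot be weakened to lower semicontinuity.

**Example 1** (failure of necessity for worst-case deviation). *Let $\Omega=[0,1]$ with Lebesgue measure, and let $\mathcal D(X)=EX-\operatorname{ess\,inf}X$, the lower semicontinuous deviation measure in [9, Example 3]. Take $n=1$, $r_1(\omega)=\omega$, and the single constraint $x_1=1$. Then $x^*=1$ is optimal, but $\mathcal Q(X^*)$ is empty.*

**Detail.** Let $Q\in\mathcal Q$. Taking for $Z$ the indicator of $\{Q<0\}$ in Definition 1 shows that $Q\ge0$. Since $EQ=1$, it follows that $E[r_1Q]>0$. A risk identifier would have $E[r_1Q]=\operatorname{ess\,inf}r_1=0$. □

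## 3 Application to Master Funds

Let $r_0$ be a risk-free rate. Throughout this section we assume, as in [9, (4.1)], that

$$X_x\text{ is nonconstant for every }x\ne0. \tag{3.1}$$

Write $\delta(x)=\sum_i x_i(Er_i-r_0)$ for the expected excess return. For $\Delta>0$, consider

$$\mathcal P_0(\Delta)\qquad\text{minimize }\mathcal D(X_x)\text{ subject to }\delta(x)\ge\Delta.$$

**Theorem 3** (optimality for a target return; cf. Theorem 4 of [9]). *Assume (3.1), let $\Delta>0$, and put $X^*=X_{x^*}$. Suppose that $\delta(x^*)=\Delta$ and that there are $Q^*\in\mathcal Q(X^*)$ and $\lambda>0$ with*

$$E[(Er_i-r_i)Q^*]=\lambda(Er_i-r_0)\quad\text{for }i=1,\dots,n. \tag{3.2}$$

*Then $x^*$ solves $\mathcal P_0(\Delta)$, and $\lambda=\mathcal D(X^*)/\Delta$. If $\mathcal D$ is finite and continuous, these conditions are also necessary.*

**Proof.** Apply Theorem 1 with $m=s=1$. Sufficiency and the formula for $\lambda$ are immediate. If $x^*$ is optimal, then $x^*\ne0$, so the multiplier from Theorem 1 satisfies $\lambda\Delta=\mathcal D(X^*)>0$ by (3.1) and D4. Thus $\lambda>0$, and (2.6) gives $\delta(x^*)=\Delta$. □

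The 2004 version of [9] lists $\delta(x^*)=\Delta$ among the consequences of (3.2). For sufficiency it has to be assumed. Indeed, if an optimal $x^*$ satisfies (3.2), then $2x^*$ is feasible and satisfies (3.2) with the same $Q^*$ and $\lambda$, yet has twice the deviation.

**Definition 3** (master funds and betas [9]). *A vector $x^*$ furnishes a master fund of positive, negative or threshold type if it solves $\mathcal P_0(\Delta)$ for some $\Delta>0$ and $\sum_ix_i^*$ equals $1$, $-1$ or $0$, respectively. For $x^*\ne0$, the set $\mathcal B(x^*)$ consists of the vectors $\beta$ given by*

$$\beta_i=\frac{E[(Er_i-r_i)Q^*]}{\mathcal D(X^*)}\quad\text{for some }Q^*\in\mathcal Q(X^*).$$

**Theorem 4** (CAPM-like relations; Theorem 5 of [9]). *Assume (3.1), let $\mathcal D$ be finite and continuous, and let $\sum_ix_i^*=\varepsilon\in\{1,-1,0\}$. Then $x^*$ furnishes a master fund of the corresponding type if and only if $EX^*>\varepsilon r_0$ and some $\beta\in\mathcal B(x^*)$ satisfies*

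$$Er_i-r_0=\beta_i\,[EX^*-\varepsilon r_0]\quad\text{for }i=1,\dots,n. \tag{3.3}$$

**Proof.** We have $\delta(x^*)=EX^*-\varepsilon r_0$. By Theorem 3, $x^*$ solves some $\mathcal P_0(\Delta)$ with $\Delta>0$ if and only if $\delta(x^*)>0$ and (3.2) holds for some $Q^*\in\mathcal Q(X^*)$ with $\lambda=\mathcal D(X^*)/\delta(x^*)$. This $\lambda$ is positive by (3.1), and dividing (3.2) by it gives (3.3). □
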